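\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title[Selection without a potential]{Two selection rules for directed network formation games without a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Players revise the links of a dense directed network by logit choice, with incentives given by finitely many subgraph densities. Without a potential, there is no free energy to say which stable phase is seen in the long run. We determine the selection rule exactly in two open regions of parameter space. The first surrounds the noncritical part of the phase transition curve of the edge and outward star model, and allows arbitrary small further incentives. There the fraction of high-degree players obeys a large deviation principle whose rate is an integral of one-player quantities. If payoffs ignore incoming links, the rate is explicit and ranks the two homogeneous phases by risk dominance. The second region surrounds the parameters, critical ones included, at which the mean-field equation has one solution. There we assume nonnegative interactions, of any strength, that involve no reciprocity and are not confined to one end of the revised link. The rule is then Maxwell's equal-area construction. The two rules disagree: when a small reward for transitive triples is added to the $3$-star model, no single analytic function locates the phase transition.
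\end{abstract}

\maketitle

\section{Introduction}

Exponential random graph models (ERGMs) are often justified as long-run outcomes of games in which players revise their links at random times. When several densities are locally stable, the free energy decides among them. Chatterjee and Diaconis~\cite{CD} computed it for dense ERGMs, Radin and Yin~\cite{RY} derived the resulting phase transition curves, and Mele~\cite{Mele} developed the theory for directed games. Even critical fluctuations have now been analyzed~\cite{LSSX}.

Aristoff and Zhu~\cite{AZ} solved the directed model with edges and outward $p$-stars, in which each player cares only about her own links. They found an unusual first order transition. On the curve the edge density still concentrates, because the players choose between the two phases independently. They left more general directed models as a challenge.

In a general directed game the difficulty begins before the normalization constant. The stationary law is an ERGM when the game has a potential, which requires all players who send a link in a structure to value it equally~\cite{Bet}. Otherwise the dynamics is not reversible, and in general no usable formula for its stationary law is known. We ask where the phase transition curve lies in that case.

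We answer this near the noncritical points of the Aristoff--Zhu curve, and near critical points of a large class of games with complementarities. Both results are local in the parameters. Within their regions they are exact at the exponential scale $n^2$, and are not expansions in a small coupling. We do not determine what happens between the two regions.

\subsection{The model}
A graph on $[n]=\{1,\dots,n\}$ is a matrix $X$ with $X_{ij}\in\{0,1\}$ and $X_{ii}=0$. Write
\[
a_i=n^{-1}\sum_jX_{ij},\qquad e(X)=n^{-2}\sum_{i,j}X_{ij}.
\]
A \emph{pattern} is a finite loopless directed graph $F$ with two roots, the \emph{sender} and the \emph{receiver}, and no link from sender to receiver. Let $t_{ij}(F,X)$ be the probability that every link of $F$ is mapped to a link of $X$ when the sender goes to $i$, the receiver to $j$, and the other vertices to independent uniform points of $[n]$. A pattern is \emph{oriented} if it has no pair of opposite links and no link between its roots.

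Fix a finite list of patterns $F_k$ and real parameters $\theta=(\theta_k)$. Each pair $i\ne j$ has a Poisson clock of rate one. When it rings, $X_{ij}$ is set to $1$ with probability
\begin{equation}\label{rule}
f_{ij}(X)=\sigma\Big(\sum_k\theta_kt_{ij}(F_k,X)\Big)+O(n^{-1}),\qquad \sigma(t)=\frac1{1+e^{-t}},
\end{equation}
and to $0$ otherwise. The error term is arbitrary, subject to a bound uniform in $i,j,X$. For large $n$ we have $\kappa\le f_{ij}\le1-\kappa$ for a constant $\kappa>0$, so there is a unique stationary law $\pi_n$.

\subsection{Network formation}
For a loopless directed graph $H$ with one root, define $t_i(H,X)$ in the same way. Give player $i$ the utility
\begin{equation}\label{utility}
u_i(X)=n\sum_k\vartheta_k\,t_i(H_k,X).
\end{equation}
At a revision she chooses $X_{ij}=1$ if the marginal utility of that link, plus a logistic shock, is positive. This is an instance of~\eqref{rule}. Its patterns arise by deleting an outgoing link of the root of $H_k$ and calling the head of that link the receiver. We call the game \emph{outward} if no $H_k$ has a link into its root. Our running example is the outward game
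\begin{equation}\label{example}
u_i(X)=n(\beta_1a_i+\beta_2a_i^p)+\frac{\gamma}{n}\sum_{j,k}X_{ij}X_{jk}X_{ik}.
\end{equation}
For $\gamma=0$ this is the game of~\cite{AZ}. The last term counts transitive triples, a standard effect in actor-oriented models~\cite{Sn}. It destroys the potential, since the middle player $j$ gains nothing from the triple.

\subsection{Two candidate rules}
Let $h(x)=-x\log x-(1-x)\log(1-x)$. For oriented patterns with $e_k$ links, set
\begin{equation}\label{ell}
\phi(x)=\sigma\Big(\sum_k\theta_kx^{e_k}\Big),\qquad
\ell(x)=\sum_k\frac{\theta_kx^{e_k+1}}{e_k+1}+h(x).
\end{equation}
The solutions of the mean-field equation $\phi(x)=x$ are the critical points of $\ell$. In ERGMs with nonnegative interactions the density is selected by maximizing $\ell$~\cite{CD,Mele}. This is the \emph{equal-area rule}, and it makes sense without a potential.

A different rule comes from population games with two actions. There \emph{risk dominance} favors the action preferred by a player who takes the fraction of others using it to be uniformly distributed~\cite{KMR,Blume,MS}. We show that each rule is exact for an open set of network games, and that they differ in~\eqref{example}.

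Earlier work on non-reversible dense graph dynamics includes finite-time limits~\cite{GHSS} and sample path large deviations~\cite{BBR}. These do not give the stationary weights of competing phases. Such weights are the subject of Freidlin--Wentzell theory~\cite{FW}; see~\cite{SS} for population games with a fixed finite set of actions, and~\cite{BGN} for perturbative calculations. Near the Aristoff--Zhu curve, however, the limiting flow has a continuum of stable states. Neighboring states are separated by barriers of order $n$, while selection happens at order $n^2$. Single-vertex metastability in ERGMs was observed in~\cite{BNN}. Our proof in this region combines the independent rows of~\cite{AZ}, the exit estimates of~\cite{FW}, and the idea of watching a chain only on its wells~\cite{BL}.

Section~\ref{RESULTS} contains the theorems. Section~\ref{ESTIMATES} lists the estimates on which they rest, and Section~\ref{PROOFS} proves both.

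\section{Notation and results}\label{RESULTS}

For an $n\times n$ matrix $A$, put $\|A\|_\square=n^{-2}\max_{S,T}|\sum_{i\in S,j\in T}A_{ij}|$.

Fix an integer $p\ge2$. We recall the following from~\cite{RY,AZ}. There is a decreasing curve $\beta_2=q(\beta_1)$ ending at the critical point
\[
(\beta_1^c,\beta_2^c)=\Big(\log(p-1)-\frac p{p-1},\ \frac{p^{p-1}}{(p-1)^p}\Big).
\]
At every other point of the curve, $\ell_0(x)=\beta_1x+\beta_2x^p+h(x)$ has exactly three critical points $x_1<x_0<x_2$. They are nondegenerate, and $x_1,x_2$ are both global maximizers. Fix such a point. Let the list of patterns include the pattern with no links and the outward $(p-1)$-star at the sender. Let $\theta^0$ give these the weights $\beta_1$ and $p\beta_2$, and all other patterns weight $0$.

Our first theorem is expressed through one additional player, the \emph{newcomer}, who faces a fixed population of two blocks. The \emph{dyad} of $(i,j)$ is $(X_{ij},X_{ji})\in\Sigma=\{0,1\}^2$. A \emph{block model} consists of weights $\alpha_1=1-\alpha$, $\alpha_2=\alpha$ and laws $W_{bb'}$ on $\Sigma$ for $b,b'\in\{1,2\}$, with $W_{b'b}$ the mirror image of $W_{bb'}$. A \emph{profile} is a law $z$ on $\{1,2\}\times\Sigma$ with first marginal $(\alpha_1,\alpha_2)$. It records the block of a random partner and the newcomer's dyad with that partner. Let $a(z)$ be the newcomer's outward density. A resident of block $b$ has the profile $z^b(b',y)=\alpha_{b'}W_{bb'}(y)$.

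Place the newcomer at the sender of $F$ and a member of block $b$ at the receiver, with dyad $y$. For every other vertex, draw its block and its dyad with the newcomer from $z$. Draw the remaining dyads from $W$, all independently. Let $t^+(F;z,b,y)$ be the probability that all links of $F$ are present. Define $t^-$ with the roles of the roots exchanged, and put $f^\pm=\sigma(\sum_k\theta_kt^\pm(F_k;\cdot))$. Let $A_b(z)$ be the generator on $\Sigma$ that revises the newcomer's outgoing and incoming link, each at rate one, using $f^+$ and $f^-$ respectively. The newcomer's flow is
\begin{equation}\label{flow}
\dot z(b,\cdot)=z(b,\cdot)A_b(z).
\end{equation}
Call $W$ \emph{balanced} if $W_{bb'}$ is stationary for $A_{b'}(z^b)$ for all $b,b'$. By Proposition~\ref{P:flow}, for $\theta$ near $\theta^0$ there is a unique balanced $W=W(\alpha,\theta)$ near $W^0_{bb'}=\Ber(x_b)\otimes\Ber(x_{b'})$. We always use this $W$.

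In the \emph{newcomer chain}, $n-1$ partners have fixed blocks, and their dyads evolve by $A_b(Z(t))$, where $Z(t)$ is the empirical profile. By Proposition~\ref{P:cost}, the limit
\begin{equation}\label{Lambda}
\Lambda(z,z')=-\lim_{n\to\infty} n^{-1}\log\PP\big(Z(1)=z_n'\mid Z(0)=z_n\big),\qquad z_n\to z,\ z_n'\to z',
\end{equation}
exists. Let $Q(z,z')$ be the infimum of the \emph{cost} $\sum_j\Lambda(z_{j-1},z_j)$ over finite sequences from $z$ to $z'$. This is a variational problem in at most six dimensions. Define
\[
\Delta_+=Q(z^1,z^2),\quad\Delta_-=Q(z^2,z^1),\quad D(\alpha)=\Delta_--\Delta_+,\quad\Psi(\alpha)=\int_0^\alpha D(s)\,ds.
\]

Finally, for labels $L\in\{1,2\}^n$ with a fraction $\alpha$ of $2$'s, put
\[
d_L(X)=\max_{y\in\Sigma}\big\|\big(\mathbf 1\{(X_{ij},X_{ji})=y\}-W_{L_iL_j}(y)\big)_{ij}\big\|_\square .
\]
Let $L(X)$ give label $2$ to the players with $a_i>x_0$, and let $K(X)$ be their number.

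\begin{theorem}\label{T:general}
There is $\epsilon>0$, depending on $\theta^0$ and the list of patterns, with the following property. If $\|\theta-\theta^0\|_1\le\epsilon$, then $D$ is continuous and, uniformly in $0\le k\le n$,
\begin{gather*}
n^{-2}\log\pi_n(K=k)=\Psi(k/n)-\max_{[0,1]}\Psi+o(1),\\
\pi_n\big(d_{L(X)}(X)>2n^{-1/5}\mid K=k\big)=o(1).
\end{gather*}
In particular, if $\Psi$ has a unique maximizer $\alpha$, then the stationary network converges to the block model $W(\alpha,\theta)$.
\end{theorem}

The patterns and signs are unrestricted, so reciprocity, popularity and indirect benefits are all allowed. For outward games we can compute $D$. Let $r=(r_1,r_2)$ be the densities of the newcomer's links into the two blocks, and let $r^b$ be the value of $r$ at $z^b$. Let $U_\alpha(r)$ be $u_i/n$ evaluated for the newcomer, with each $t_i(H_k,\cdot)$ computed by drawing blocks and dyads as above. Her payoff including entropy is
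\[
\Phi_\alpha(r)=U_\alpha(r)+\alpha_1h(r_1)+\alpha_2h(r_2).
\]

\begin{theorem}\label{T:outward}
Consider an outward game whose list $(H_k)$ includes the single link and the outward $p$-star. Let $\vartheta^0$ give these the weights $\beta_1,\beta_2$ fixed above, and the other graphs weight $0$. For $\vartheta$ near $\vartheta^0$,
\[
D(\alpha)=\Phi_\alpha(r^2)-\Phi_\alpha(r^1),
\]
which is real analytic in $(\alpha,\vartheta)$. If $d(w)$ denotes outdegree and $o_k$ is the root of $H_k$, then
\begin{equation}\label{first}
D(\alpha)=\sum_k(\vartheta_k-\vartheta_k^0)\big(x_2^{d(o_k)}-x_1^{d(o_k)}\big)\prod_{\substack{w\in H_k\\ w\ne o_k}}\big(\alpha_1x_1^{d(w)}+\alpha_2x_2^{d(w)}\big)+O(\|\vartheta-\vartheta^0\|^2).
\end{equation}
\end{theorem}

Thus $\Psi(1)$ is the expected advantage of the high phase to a player with a uniform belief about $\alpha$. At $\vartheta^0$ itself $\Psi$ vanishes identically, in agreement with the mixing of phases found in~\cite{AZ}.

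The next theorem needs no small coupling.

\begin{theorem}\label{T:critical}
Suppose all patterns are oriented, and let $\theta^*$ satisfy the following.
\begin{itemize}
\item[(a)] $\theta_k^*\ge0$ whenever $F_k$ has a link.
\item[(b)] Among the patterns with $\theta_k^*>0$, some link avoids the sender and some link avoids the receiver.
\item[(c)] At $\theta^*$, the equation $\phi(x)=x$ has exactly one solution $x^*$.
\end{itemize}
There are $\eta>0$ and a neighborhood of $\theta^*$ such that for each $\theta$ in it, uniformly in $|k/n^2-x^*|\le\eta$,
\[
n^{-2}\log\pi_n\big(e(X)=k/n^2\big)=\ell(k/n^2)-\max_{[0,1]}\ell+o(1).
\]
Moreover $\min_{x\in\operatorname{argmax}\ell}\|X-x\|_\square\to0$ in probability.
\end{theorem}

The case of interest is a critical point, where $\phi'(x^*)=1$ and nearby parameters have several stable densities. Near it, the transition curve is exactly the equal-area curve.

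\begin{theorem}\label{T:example}
Consider the game~\eqref{example}. In {\rm(i)} and {\rm(ii)}, fix $\beta_2>\beta_2^c$, let $x_1,x_2$ correspond to $(q^{-1}(\beta_2),\beta_2)$, let $\beta_1$ range over a small neighborhood of $q^{-1}(\beta_2)$, and take $|\gamma|$ sufficiently small.
\begin{itemize}
\item[(i)] Let $\gamma>0$. There is a threshold $\beta_1^R$ such that $X$ converges in cut norm, in probability, to a constant near $x_1$ if $\beta_1<\beta_1^R$, and to a constant near $x_2$ if $\beta_1>\beta_1^R$. It differs from the equal-area threshold $\beta_1^M$:
\[
\beta_1^R-\beta_1^M=\tfrac16\gamma(x_2-x_1)^2+O(\gamma^2).
\]
\item[(ii)] Let $\gamma<0$. Then $\Psi$ has a unique maximizer, which rises continuously from $0$ to $1$ as $\beta_1$ crosses an interval of length $|\gamma|(x_2^2-x_1^2)+O(\gamma^2)$. Inside that interval the limit has two distinct blocks.
\item[(iii)] Let $p=3$ and $0<\gamma\le1$. Near $(\beta_1^c,\beta_2^c-2\gamma/3)$, the limiting density jumps exactly on the curve $\beta_1=q^{-1}(\beta_2+2\gamma/3)$. This function is analytic for $\beta_2>\beta_2^c-2\gamma/3$, and for small $\gamma$ it misses the transition in {\rm(i)}.
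\end{itemize}
\end{theorem}

\section{Key estimates}\label{ESTIMATES}

The first five propositions concern Theorem~\ref{T:general}. Put
\begin{gather*}
\phi_0(x)=\sigma(\beta_1+p\beta_2x^{p-1}),\qquad\Delta=\ell_0(x_1)-\ell_0(x_0),\\
M=e^{n\Delta},\qquad\tau=\lceil M^{0.1}\rceil,\qquad\bar\tau=n^3\tau .
\end{gather*}
The function $\phi_0$ is increasing, and its fixed points are $x_0,x_1,x_2$. At a fixed point $\phi_0'-1=x(1-x)\ell_0''$, so $\phi_0'(x_1),\phi_0'(x_2)<1<\phi_0'(x_0)$.

Let $I_b=[x_b-\delta,x_b+\delta]$ for $b=0,1,2$. We call $I_1,I_2$ the \emph{wells}, and say that row $i$ is in a set if $a_i$ is. We first take $\delta$ small, then $\epsilon$ small, then $n$ large. We assume $\|\theta-\theta^0\|_1\le\epsilon$.

\begin{proposition}\label{P:flow}
There is a unique balanced $W$ near $W^0$, and it is analytic in $(\alpha,\theta)$. The flow~\eqref{flow} has three rest points $z^0,z^1,z^2$, with $a(z^b)=x_b+O(\epsilon)$, and every orbit converges to one of them. The points $z^1,z^2$ are sinks, whose basins contain $\{a\le x_0-\delta\}$ and $\{a\ge x_0+\delta\}$ respectively. The point $z^0$ lies in the closure of both basins.
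\end{proposition}

The next estimate is crude, but holds whatever the rest of the network does.

\begin{proposition}\label{P:rows}
There are $c>0$ and an integer $T_0$ such that the following holds for any process in which links are revised at rate one, with probabilities within $\epsilon$ of $\phi_0(a_i)$.
\begin{itemize}
\item[(i)] If the rows in a set $S$ start in wells, the probability that all of them enter $I_0$ by time $t\ge1$ is at most $(tM^{-0.99})^{|S|}$.
\item[(ii)] Let the rows in $S$ start outside $I_0$, and let $T_0\le t\le M^{1/2}$. The probability that each of them is outside the well on its initial side at some time in $[t,t+1]$ is at most $e^{-cn|S|}$.
\item[(iii)] From any start, a given row visits a well by time $T_0$ with probability at least $M^{-0.01}$. From a well, it visits the other well by time $T_0$ with probability at least $M^{-1.01}$.
\end{itemize}
\end{proposition}

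\begin{proposition}\label{P:cost}
The limit~\eqref{Lambda} exists uniformly, and is continuous on the set of pairs of profiles with equal first marginals. It is unchanged if the $2(n-1)$ revision probabilities are replaced by predictable ones in $[\kappa,1-\kappa]$ whose absolute differences from the original ones always sum to $o(n)$. We have $\Lambda(z,z')=0$ exactly when the flow takes $z$ to $z'$ in unit time. For fixed $\alpha$, the function $Q$ is continuous, and
\[
\Delta_+\le Q(z^1,z^0),\qquad\Delta_-\le Q(z^2,z^0),\qquad\Delta_\pm\le1.01\Delta .
\]
\end{proposition}

Next, each player behaves like a newcomer for an exponentially long time.

\begin{proposition}\label{P:env}
Start with each row $i$ in $I_{L_i}$. With probability at least $1-e^{-n^{4/3}}$, the following hold at all times in $[n,2\bar\tau]$. At most $\sqrt n$ rows are outside their initial wells, and $d_L(X(t))\le n^{-1/5}$. For every $v$, the revision probabilities of the links at $v$ differ from those of the newcomer chain by $O(n^{4/5})$ in total.
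\end{proposition}

Let $G_k$ be the set of graphs with $k$ rows in $I_2$ and all other rows in $I_1$. Let $G=\bigcup_kG_k$, and let $R$ be the first integer $m\ge1$ with $X(m\tau)\in G$.

\begin{proposition}\label{P:rates}
From any start, $\PP(R>m)\le2^{-m}$. The functions $\Delta_\pm$ are continuous in $\alpha$. Uniformly in $k$ and in the starting point in $G_k$,
\begin{align}
\PP\big(X(R\tau)\in G_j\big)&\le M^{-0.88|j-k|},\label{long}\\
\PP\big(X(R\tau)\in G_{k\pm1}\big)&=\tau\exp\big(-n\Delta_\pm(k/n)+o(n)\big)\qquad(0\le k\pm1\le n).\label{short}
\end{align}
\end{proposition}

The last estimate concerns Theorem~\ref{T:critical}. Let $\mathcal L$ be the generator and $\rho=e(X)$, and put
\begin{gather*}
R^+=n^{-2}\sum_{i\ne j}(1-X_{ij})f_{ij},\qquad R^-=n^{-2}\sum_{i\ne j}X_{ij}(1-f_{ij}),\\
\mathcal H(\rho,\xi)=(1-\rho)\phi(\rho)(e^\xi-1)+\rho(1-\phi(\rho))(e^{-\xi}-1).
\end{gather*}

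\begin{proposition}\label{P:lyap}
Under the assumptions of Theorem~\ref{T:critical} there are constants $\delta_0,c_1,C_1>0$ and a function $V$ on graphs with $\|X-\rho\|_\square^3\le V\le C_1$. Changing one link changes $V$ by at most $C_1n^{-2}$. For $\theta$ near $\theta^*$, the following hold uniformly.
\begin{itemize}
\item[(i)] $R^+=(1-\rho)\phi(\rho)+O(V)+o(1)$ and $R^-=\rho(1-\phi(\rho))+O(V)+o(1)$.
\item[(ii)] Let $\|X-x^*\|_\square\le\delta_0$, $0\le\lambda\le1$ and $|\xi|\le1$. Let $\chi$ be a function of the number of links whose forward and backward differences at $X$ are $\xi+O(n^{-1})$. Then $\Gamma=\exp(\chi+\lambda n^2V)$ satisfies, at $X$,
\[
n^{-2}\,\mathcal L\Gamma/\Gamma\le\mathcal H(\rho,\xi)-(c_1\lambda-C_1\lambda^2-C_1|\xi|)V+o(1).
\]
\end{itemize}
\end{proposition}

\section{Proofs}\label{PROOFS}

Constants $c,C$ may change between lines and never depend on $n$. We use two standard facts. First, let $N$ be a compensated jump martingale whose jumps have size at most $C/m$ and total rate at most $Cm$. The exponential martingale inequality gives
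\begin{equation}\label{mart}
\PP\Big(\sup_{t\le s\le t+1}|N(s)-N(t)|\ge\eta\Big)\le2e^{-c\eta^2m},\qquad0<\eta\le1 .
\end{equation}
With Gronwall's inequality this gives Kurtz's fluid limit~\cite{Kurtz} on bounded time intervals, with exponentially small failure probability. Second, for $g:[n]\to[0,1]$, splitting according to the sign of the inner sum gives
\begin{equation}\label{cut}
\frac1n\sum_w\Big|\frac1n\sum_uA_{uw}g(u)\Big|\le2\|A\|_\square .
\end{equation}
We prove the estimates first.

\begin{proof}[Proof of Proposition~\ref{P:flow}]
Consider the map that replaces each $W_{bb'}$ by the stationary law of $A_{b'}(z^b)$. It is analytic and preserves mirror symmetry. At $\theta^0$ its value is $\Ber(\phi_0(a(z^b)))\otimes\Ber(\phi_0(a(z^{b'})))$. So it fixes $W^0$, and the nonzero eigenvalues of its derivative there are $\phi_0'(x_1),\phi_0'(x_2)<1$. The implicit function theorem applies, uniformly in $\alpha\in[0,1]$.

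Describe a profile by the densities $r_b,r_b',r_b''$ of outgoing links, incoming links and mutual pairs within block $b$. At $\theta^0$ the flow is
\[
\dot r_b=\phi_0(a)-r_b,\qquad\dot r_b'=x_b-r_b',\qquad\dot r_b''=\phi_0(a)r_b'+x_br_b-2r_b'',
\]
where $a=\alpha_1r_1+\alpha_2r_2$. There is one rest point for each fixed point of $\phi_0$, with eigenvalues $\phi_0'(a)-1,-1,-1,-1,-2,-2$. Two are sinks. The third is a saddle with a one-dimensional unstable manifold, along which $a$ is strictly monotone.

For general $\theta$ the vector field changes by $O(\epsilon)$ in $C^1$, uniformly in $\alpha$. The three hyperbolic rest points persist, and the sinks must be $z^1,z^2$. Since $\dot a=\phi_0(a)-a+O(\epsilon)$, the coordinate $a$ eventually stays within $O(\epsilon)$ of some $x_b$. If $|a-x_0|>C\epsilon$ at any time, this $x_b$ is the stable point on that side. The displayed equations then show that the orbit eventually stays within $O(\epsilon)$ of $z^b$. By the stable manifold theorem it converges to $z^b$. Finally, local unstable manifolds depend continuously on the vector field. So the two branches at $z^0$ reach opposite sides of $\{|a-x_0|\le C\epsilon\}$, and run to $z^1$ and $z^2$.
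\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:rows}]
Realize each revision with an independent uniform variable. With the same clocks, variables and initial state, run the two processes with revision probabilities $\phi_0(a_i)\pm\epsilon$. Since $\phi_0$ is increasing, they bound the given process above and below. The pairs of bounding rows are independent for different $i$. It therefore suffices to prove the one-row estimates for the bounding processes.

The outdegree of a bounding row is a birth and death chain with rates $(n-1-d)(\phi_0(d/n)\pm\epsilon)$ and $d(1-\phi_0(d/n)\mp\epsilon)$. It has reversible weights with
\[
\log\mathsf w(d)=n\ell_0(d/n)+O(\epsilon n+\log n).
\]
Comparison with the stationary chain gives
\begin{equation}\label{visit}
\PP_d(\text{visit $d'$ during }[t,t+1])\le(n+1)\mathsf w(d')/\mathsf w(d).
\end{equation}
Taking $d'$ at the near end of $I_0$ and summing over unit intervals proves (i), if $\delta$ and $\epsilon$ are small.

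For (ii), choose $\delta'$ much smaller than $\delta$, and $\epsilon$ smaller still. By the fluid limit, at a fixed time $T_0$ the chain is within $\delta'$ of the center of its well, with probability $1-e^{-cn}$. From there, \eqref{visit} is exponentially small for every $d'$ outside the well on the same side of $x_0$. Crossing to the other side is controlled by (i).

For (iii), both rates are at least $cn$ on $[x_1-2\delta,x_2+2\delta]$. Hence a prescribed monotone run of at most $3\delta n$ steps in that range occurs within unit time with probability at least $e^{-C\delta n}$, where $C$ does not depend on $\delta$. A run out of $I_0$, followed by the fluid limit, proves the first assertion.

Next let $d'=\lfloor n(x_0-\delta)\rfloor$. From $d'$, the lower chain is in $I_1$ at time $T_0$ with probability tending to one. By reversibility, some $d$ with $d/n\in I_1$ leads to $d'$ at time $T_0$ with probability at least $e^{-n(\Delta+C\epsilon)-o(n)}$. Precede this by a run to $d$. Follow it by a run across $I_0$ and then the fluid limit. After enlarging $T_0$, this proves the second assertion for upward crossings. Downward crossings are treated in the same way with the upper chain.
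\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:cost}]
With probability at least $\kappa/2$, the last revision of a link in $[0,1]$ gives it a prescribed value whatever the past, and these events are independent. So for every process considered, each possible value of $Z(1)$ has probability at least $e^{-C_0n}$.

Let $\PP,\tilde\PP$ have flip rates $c_e,\tilde c_e\in[\kappa,1]$ with $\sum_e|c_e-\tilde c_e|\le\zeta n$ at all times. Let $Y=d\PP/d\tilde\PP$ on $[0,1]$. For $m>1$, the variable $Y^m$ equals the likelihood ratio for the rates $c_e^m\tilde c_e^{1-m}$, multiplied by
\[
\exp\int_0^1\sum_e\big(c_e^m\tilde c_e^{1-m}-\tilde c_e-m(c_e-\tilde c_e)\big)dt\le e^{C_m\zeta n}.
\]
H\"older's inequality gives $\PP(B)\le\tilde\PP(B)^{1-1/m}e^{C_m\zeta n}$ for every event $B$, and likewise with the measures exchanged. Therefore
\begin{equation}\label{holder}
n^{-1}\big|\log\PP(Z(1)=z')-\log\tilde\PP(Z(1)=z')\big|\le\inf_{m>1}(C_0/m+C_m\zeta),
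\end{equation}
which tends to zero with $\zeta$. This proves the assertion about changed probabilities.

For existence of the limit, divide $[0,1]$ into equal steps of length $s$, and freeze the argument of $A_b$ at the start of each step. During a step the dyads are then independent, with strictly positive transition matrices. By Stirling's formula, $-n^{-1}\log$ of the transition probability of the profile over one step converges uniformly to
\[
\min_\nu\sum_{b,y,y'}\nu(b,y,y')\log\frac{\nu(b,y,y')}{z(b,y)\,e^{sA_b(z)}(y,y')},
\]
where $\nu$ has marginals $z$ and $z'$. This is continuous in $(z,z')$. There are polynomially many profiles, so the frozen chain has a continuous uniform limit $\Lambda_s$ at time one.

The frozen and unfrozen rates differ by at most $\zeta n$ in total, unless some step contains $c\zeta n$ flips. By the Poisson tail bound, this has probability at most $e^{-2C_0n}$ if $s$ is small. Switch to the unfrozen rates when it happens, and apply~\eqref{holder}. It follows that $\Lambda_s$ converges uniformly as $s\to0$, and that its limit is~\eqref{Lambda}. The fluid limit identifies the zeros of $\Lambda$.

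The function $Q$ satisfies the triangle inequality. It is continuous because moving the ends of a sequence affects only its first and last steps. So $Q(z,z^b)=0$ on the closure of the basin of $z^b$, for $b=1,2$. Taking $z=z^0$ gives the first two inequalities.

Finally, apply Proposition~\ref{P:rows}(i),(iii) to the newcomer chain started near $z^1$. With probability at least $\frac12M^{-1.01}$ it has $a(Z(T_0))\ge x_0+\delta$. Hence a sequence of cost at most $1.01\Delta$ leads from $z^1$ into the basin of $z^2$. This bounds $\Delta_+$, and $\Delta_-$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:env}]
Write $d=d_L(X)$ and $y_{ij}=(X_{ij},X_{ji})$. Let $Z_v$ be the profile of $v$ with respect to $L$. For every graph and every $v$,
\begin{equation}\label{count}
\frac1n\sum_j\big|t_{vj}(F,X)-t^+(F;Z_v,L_j,y_{vj})\big|\le C(d+n^{-1}),
\end{equation}
and likewise for $t_{jv}$ and $t^-$. To see this, write the integrand of $t_{vj}$ as a product of functions of dyads, one for each pair of vertices of $F$. Replace the factors not involving the sender, one at a time, by their means under $W$. Such a pair $\{u,w\}$ contains a non-root vertex $u$. The other factors involving $u$ do not depend on the image of $w$, and that image is averaged in~\eqref{count}. So~\eqref{cut} bounds each error by $Cd$. After all replacements we obtain $t^+$, up to $O(n^{-1})$.

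Thus the last assertion of the proposition follows from the bound on $d$. Also $n^{-1}\sum_v|Z_v-z^{L_v}|\le C(d+n^{-1})$ by~\eqref{cut}. So, after averaging over $v$, we may replace $Z_v$ by $z^{L_v}$ in~\eqref{count}.

By Proposition~\ref{P:rows}(ii) and a union bound, at most $\sqrt n$ rows are outside their wells at any time in $[T_0,2\bar\tau]$, except with probability $e^{-cn^{3/2}}$. Put $Y_{ij}=X_{ij}X_{ji}$. The drifts of $X_{ij}$ and $Y_{ij}$ are
\[
f_{ij}-X_{ij}\qquad\text{and}\qquad f_{ij}X_{ji}+f_{ji}X_{ij}-2Y_{ij}.
\]
Apply~\eqref{mart} with $m=n^2$ to each of the $4^n$ rectangles. Except with probability $e^{-cn^{3/2}}$, the martingale parts of $X$ and $Y$ move by at most $n^{-1/4}$ in cut norm on every unit interval up to $2\bar\tau$. Assume that both of these good events occur.

Let $X^*,Y^*$ be the block matrices of means under $W$, and set $d_1=\|X-X^*\|_\square$ and $d_2=\|Y-Y^*\|_\square$. Then $d\le2d_1+d_2$. Write $a_i^*=a(z^{L_i})$ and
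\[
f_{ij}=\phi_0(a_i)+g_{ij},\qquad f^+(z^{L_i},L_j,y)=\phi_0(a_i^*)+g^*_{ij}(y).
\]
As a function of the pattern densities, $\sigma(\theta\cdot t)-\sigma(\theta^0\cdot t)$ is $O(\epsilon)$ in $C^1$. By~\eqref{count}, the average of $|g_{ij}-g_{ij}^*(y_{ij})|$ is at most $C\epsilon d+O(n^{-1})$. The matrices $g^*_{ij}(y_{ij})$ and $g^*_{ij}(y_{ij})X_{ji}$ are within $C\epsilon d$ of their means under $W$ in cut norm.

On the wells, $0\le\phi_0'\le\lambda_0$ for some $\lambda_0<1$. Hence the matrix $\phi_0(a_i)-\phi_0(a_i^*)$ has cut norm at most $\lambda_0d_1+O(n^{-1/2})$. Its average absolute value is at most twice that. Since $W$ is balanced, we obtain, for a constant $C_2\ge1$,
\begin{align*}
\|f-X^*\|_\square&\le\lambda_0d_1+C\epsilon d+O(n^{-1/2}),\\
\|(f_{ij}X_{ji}+f_{ji}X_{ij})_{ij}-2Y^*\|_\square&\le C_2d_1+C\epsilon d+O(n^{-1/2}).
\end{align*}
Put $E=\max(d_1,d_2/C_2)$. For $t\ge T_0+\sqrt n$, variation of constants over $[t-\sqrt n,t]$ gives
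\[
E(t)\le\big(\max(\lambda_0,\tfrac12)+C\epsilon\big)\sup_{[t-\sqrt n,t]}E+O(n^{-1/4}).
\]
The coefficient is below one for small $\epsilon$. Iterating gives $E(t)=O(n^{-1/4})$ for $t\ge n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:rates}]
We use the three parts of Proposition~\ref{P:rows}. With probability $1-o(1)$, every row visits a well by time $\tau/2$, by (iii), and then avoids $I_0$ until time $\tau$, by (i). Applying (ii) from time $\tau-T_0$ gives $\PP(X(\tau)\in G)\ge1/2$ from any start. This bounds the tail of $R$.

From $G$, part (i) shows that for $m\ge1$,
\begin{equation}\label{many}
\PP(\text{at least $m$ rows enter $I_0$ by time }\bar\tau)\le(n\bar\tau M^{-0.99})^m\le\tfrac12M^{-0.88m}.
\end{equation}
Since $\PP(R>n^3)\le2^{-n^3}$, this proves~\eqref{long}.

We prove~\eqref{short} with the plus sign, the other case being the same. It suffices to show that the probability is $\tau e^{-n\Delta_+(\alpha)+o(n)}$ along every sequence of starting points with $k/n\to\alpha$. Convergence along all such sequences implies both continuity of $\Delta_+$ and uniformity. By Proposition~\ref{P:cost}, $\tau e^{-n\Delta_+}\ge M^{-0.91}$. So events of probability $O(M^{-0.98})$ are negligible.

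Let $L$ be the initial labels, take $v$ with $L_v=1$, and let $Z$ be its profile. If the conclusion of Proposition~\ref{P:env} fails, give the links at $v$ the exact newcomer rates from then on. This changes the process on a negligible event. Proposition~\ref{P:cost} now gives, uniformly in integers $n\le t<2\bar\tau$,
\begin{equation}\label{onestep}
\PP\big(Z(t+1)=z'\mid\text{the past at time }t\big)=e^{-n\Lambda(Z(t),z')+o(n)}.
\end{equation}
We only use this over a bounded number of consecutive steps. By continuity of $\Lambda$, costs may then be computed at the limiting value $\alpha$. Fix $\eta>0$.

\emph{Lower bound.} The compact set $\{a\le x_0-\delta\}$ is attracted uniformly to $z^1$. So there is $T$ such that each of its points is joined to $z^2$ by a sequence of $T$ steps and cost at most $\Delta_++\eta$. For $t=n,n+T,n+2T,\dots$ up to $\tau/3$, consider the event that row $v$ avoids $I_0$ until time $t$ and visits $I_2$ by time $t+T$. These events are disjoint. By (i) and~\eqref{onestep}, each has probability at least $e^{-n(\Delta_++2\eta)}$.

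By~\eqref{many}, it is negligible that a second row also enters $I_0$ by time $\tau$. Given the visit to $I_2$, row $v$ avoids $I_0$ from then until $\tau$ with probability $1-o(1)$. Applying (ii) from time $\tau-T_0$, we get
\[
\PP(X(\tau)\in G_{k+1})\ge\tau e^{-n(\Delta_++3\eta)}
\]
for small $\eta$. On this event $R=1$.

\emph{Upper bound.} It suffices to bound, for each $v$ with $L_v=1$, the probability that row $v$ visits $I_2$ by time $\bar\tau$. Choose open balls $B_b$ around $z^b$ such that $a\in I_b$ on $B_b$, and $Q\ge\Delta_+-\eta$ on $B_1\times(B_0\cup B_2)$.

Every orbit enters a ball at an integer time, and by compactness it does so within a bounded time. Sequences of that length which avoid the balls therefore have cost bounded away from zero. So for some $T$, every sequence of $T$ steps avoiding the balls costs at least $2\Delta$. By~\eqref{onestep} and (i), each of the following events is negligible:
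\begin{itemize}
\item $Z$ avoids the balls at $T+1$ consecutive integer times in $[n,2\bar\tau]$;
\item row $v$ enters $I_0$ by time $2n$;
\item row $v$ enters $I_0$ within time $n$ after its first visit to $I_2$.
\end{itemize}
Suppose none occurs, and row $v$ visits $I_2$ by time $\bar\tau$. Then $Z$ is in $B_1$ at an integer time in $[n,n+T]$, and in $B_2$ at a later integer time. Hence $Z(t)\in B_1$ and $Z(t')\in B_0\cup B_2$ for some integers $n\le t<t'\le2\bar\tau$ with $t'-t\le T+1$. By~\eqref{onestep}, this has probability at most $\tau e^{-n(\Delta_+-2\eta)}$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:lyap}]
Regard matrices as kernels on $[n]$ with the uniform probability measure. Thus $(AB)_{ij}=n^{-1}\sum_kA_{ik}B_{kj}$ and $\langle A,B\rangle=n^{-2}\sum A_{ij}B_{ij}$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Define $f_{ii}$ by~\eqref{rule}; diagonal terms contribute $o(1)$ throughout.

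Let $U=X-\rho$, with singular values $s_1\ge s_2\ge\cdots$, so that $\sum s_j^2\le1$. Let $\omega_v\in\mathbb R^2$ consist of the means of row $v$ and column $v$ of $U$. These vectors sum to zero. For a large even integer $m$, chosen below, put $N(\omega)=|\omega|_m^2$ and
\[
V=V_1+V_2,\qquad V_1=\frac1n\sum_vN(\omega_v),\qquad V_2=\sum_js_j^3 .
\]
Then $\|U\|_\square^3\le s_1^3\le V\le Cs_1$ and $\sum s_j^4\le s_1V$. Also $s_1^4\le\sum s_j^4\le4\|U\|_\square$, by writing $\sum s_j^4$ as a four-cycle density.

\emph{Step 1: the rates.} Substitute $X=\rho+U$ in $t_{ij}(F,X)$ and expand over subgraphs $F'$ of $F$. Suppose a non-root vertex of $F'$ has two neighbors. Average over that vertex first, fix all vertices other than those two neighbors, and use Jensen's inequality. We find that $\|t(F',U)\|_2$ is at most the largest Hilbert--Schmidt norm of a product $U'BU''$. Here $U',U''\in\{U,U^*\}$, and $B$ is multiplication by a function bounded by one. This norm is at most $(\sum s_j^4)^{1/2}$. The remaining terms are polynomials in $\rho,\omega_i,\omega_j$. So there is a smooth function $P=P_\rho$, with $P(0,0)=\phi(\rho)$, such that
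\begin{equation}\label{fP}
\|f-(P(\omega_i,\omega_j))_{ij}\|_2\le C\sqrt{s_1V}+o(1),\qquad\|f-\phi(\rho)\|_2^2\le CV+o(1).
\end{equation}
In the same way, $g_{ij}=\sum_k\theta_k(t_{ij}(F_k,X)-\rho^{e_k})$ satisfies $\|g\|_2^2\le CV$.

Next, every oriented graph with at least one link has unrooted density $O(V)$ in $U$. It suffices to check connected graphs. A single link has density zero, and a larger star has density at most $V_1$ in absolute value. If the graph contains a triangle, fix the other vertices; H\"older's inequality for traces gives the bound $V_2$. In the remaining case, some four vertices induce a path or a four-cycle. Fixing the other vertices gives the bound $s_1^3$ or $\sum s_j^4$.

It follows that $\langle1,g\rangle$ and $\langle U,g\rangle$ are $O(V)$. Expanding $\sigma$ to second order proves (i).

\emph{Step 2: contraction of degrees.} We claim that for some $\lambda_1<1$, all $(\theta,\rho)$ near $(\theta^*,x^*)$, and all $\omega\in[-\rho,1-\rho]^2$,
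\begin{equation}\label{contract}
|P(\omega,0)-\phi(\rho)|\le\lambda_1|\omega|_\infty,\qquad|P(0,\omega)-\phi(\rho)|\le\lambda_1|\omega|_\infty .
\end{equation}
If the sender has outdegree $d_k^+$ and indegree $d_k^-$ in $F_k$, then for $\omega=(\omega^+,\omega^-)$,
\[
P(\omega,0)=\sigma\Big(\sum_k\theta_k(\rho+\omega^+)^{d_k^+}(\rho+\omega^-)^{d_k^-}\rho^{e_k-d_k^+-d_k^-}\Big).
\]
Take $(\theta,\rho)=(\theta^*,x^*)$ and $w=|\omega|_\infty>0$. By (a), $P(\omega,0)$ lies between $\phi(\max(x^*-w,0))$ and $\phi(\min(x^*+w,1))$. By (c), both values are at distance less than $w$ from $x^*$. At $\omega=0$, assumption (b) makes the $\ell^1$ norm of the gradient strictly smaller than $\phi'(x^*)\le1$. We use the gradient bound near $\omega=0$ and compactness elsewhere. Both survive small changes of $(\theta,\rho)$. The receiver is treated in the same way, and~\eqref{contract} follows. Fix $m$ with $2^{1/m}\lambda_1<1$.

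\emph{Step 3: the gradient.} With $|U|=(U^*U)^{1/2}$, the gradient of $V$ with respect to $U$ is the kernel
\[
\partial_1N(\omega_i)+\partial_2N(\omega_j)+3(U|U|)_{ij}.
\]
Let $S$ be this kernel minus its mean. Rows of $U$ and columns of $|U|$ have $L^2$ norm at most one, so $S$ is uniformly bounded. Moreover $\|U|U|\|_2^2=\sum s_j^4\le s_1V$. Together with homogeneity, this gives
\begin{equation}\label{grad}
\|S\|_2^2\le CV,\qquad\langle S,1\rangle=0,\qquad\langle S,X\rangle=2V_1+3V_2 .
\end{equation}
Changing one link moves $U$ by at most $n^{-1}$ in $\|\cdot\|_2$. The Araki--Yamagami inequality~\cite{AY} states that $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$. So along this move, each row of $U$ and each column of $|U|$ changes by $O(n^{-1/2})$ in $L^2$. Each entry of the gradient then changes by $O(n^{-1/2})$. Consequently, adding or removing the link $ij$ changes $n^2V$ by $\pm S_{ij}+O(n^{-1/2})$.

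\emph{Step 4: the drift.} Since the $\omega_j$ sum to zero, the average of $P(\omega_v,\omega_j)$ over $j$ is $P(\omega_v,0)+O(V_1)$. Subtract from $f$ its mean. By~\eqref{fP}, the row and column means at $v$ of the result are
\[
\big(P(\omega_v,0)-\phi(\rho),\ P(0,\omega_v)-\phi(\rho)\big),
\]
up to an error of $L^2$ norm $C\sqrt{s_1V}+o(1)$. We have $\nabla N(\omega)\cdot\omega'\le2|\omega|_m|\omega'|_m$. The term $3U|U|$ contributes at most $C\sqrt{s_1}\,V+o(1)$ to $\langle S,f\rangle$, by Cauchy--Schwarz. So~\eqref{contract} and~\eqref{grad} give
\[
\langle S,f-X\rangle\le-2(1-2^{1/m}\lambda_1)V_1-3V_2+C\sqrt{s_1}\,V+o(1)\le-c_1V+o(1),
\]
provided $\delta_0$ is small.

By Step 3 and Taylor's formula,
\begin{align*}
n^{-2}\mathcal L\Gamma/\Gamma={}&R^+(e^\xi-1)+R^-(e^{-\xi}-1)\\
&+\lambda\big\langle S,\,e^\xi(1-X)f-e^{-\xi}X(1-f)\big\rangle+O(\lambda^2V)+o(1),
\end{align*}
where the products in the bracket are entrywise. By (i), the first line is $\mathcal H(\rho,\xi)+O(|\xi|V)+o(1)$. By~\eqref{fP} and~\eqref{grad}, both $\langle S,(1-X)f\rangle$ and $\langle S,X(1-f)\rangle$ are $O(V)+o(1)$. The bracket therefore equals $\langle S,f-X\rangle+O(|\xi|V)+o(1)$. This proves (ii).
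\end{proof}

We turn to the theorems.

\begin{proof}[Proof of Theorem~\ref{T:general}]
Let $\mu_k=\pi_n(G_k)$, and let $P_{kj}$ be the probability that $X(R\tau)\in G_j$ when $X(0)$ has law $\pi_n(\cdot\mid G_k)$. The restriction of $\pi_n$ to $G$ is invariant for the chain of successive returns. Hence, for $0\le k<n$,
\begin{equation}\label{balance}
\sum_{i\le k<j}\mu_iP_{ij}=\sum_{i\le k<j}\mu_jP_{ji}.
\end{equation}
By Propositions~\ref{P:cost} and~\ref{P:rates}, $P_{ij}\le M^{-0.88|i-j|}$ and $P_{k,k\pm1}\ge M^{-0.92}$.

We first show that
\begin{equation}\label{ratio}
\mu_j\le M^{0.4|j-m|}\mu_m\qquad\text{for all }j,m.
\end{equation}
Otherwise, for some $m$, the function $j\mapsto\mu_jM^{-0.4|j-m|}$ has a maximizer $k\ne m$. Suppose $k<m$; the other case is symmetric. For $j>k$ we have $|j-m|\le(j-k-1)+(m-k-1)$, so $\mu_j\le\mu_kM^{0.4(j-k-2)}$. The right side of~\eqref{balance} is then $O(\mu_kM^{-1.28})$. The left side is at least $\mu_kM^{-0.92}$, a contradiction.

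By~\eqref{ratio}, the terms of~\eqref{balance} with $j-i\ge2$ contribute $O(\mu_kM^{-1.36})$ on the left and $O(\mu_{k+1}M^{-1.36})$ on the right. They are negligible beside the nearest-neighbor terms. By~\eqref{short}, uniformly in $k$,
\[
\mu_{k+1}/\mu_k=\exp\big(nD(k/n)+o(n)\big).
\]
Also $\sum_k\mu_k\in[1/2,1]$, because $\PP(R=1)\ge1/2$ from any start. Multiplying the ratios gives
\[
n^{-2}\log\mu_k=\Psi(k/n)-\max\Psi+o(1).
\]

It remains to account for graphs outside $G$. For any set $B$, the cycle formula for a stationary chain reads
\[
\pi_n(B)=\sum_{X\in G}\pi_n(X)\,\EE_X\sum_{m=1}^R\mathbf 1\{X(m\tau)\in B\}.
\]
Take $B\subset\{K=k\}$. Terms with $m>n^3$ contribute $O(2^{-n^3})=o(\mu_k)$. By~\eqref{many} and~\eqref{ratio}, the other terms from $G_j$ with $j\ne k$ contribute $O(n^3M^{-0.48}\mu_k)$. Those from $G_k$ contribute at most $n^3\mu_k$. Thus $\mu_k\le\pi_n(K=k)\le2n^3\mu_k$, which proves the first assertion.

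Now start in $G_k$ with labels $L$. On the event in Proposition~\ref{P:env}, the labels $L(X(m\tau))$ differ from $L$ in at most $\sqrt n$ places for $1\le m\le n^3$. If $K(X(m\tau))=k$, the distance to the block model with the current labels is therefore at most $n^{-1/5}+2n^{-1/2}$. So for the event in the second assertion, the terms from $G_k$ also contribute $o(\mu_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:outward}]
By continuity we may take $0<\alpha<1$. In an outward game, $U_\alpha$ is a polynomial in $(\alpha_1r_1,\alpha_2r_2)$, and
\[
f^+(z,b,y)=\sigma\big(\partial U_\alpha/\partial(\alpha_br_b)\big).
\]
So the newcomer's outgoing links evolve autonomously. Their revision probabilities are within $O(n^{-1})$ of the Gibbs sampler for the weight $e^{(n-1)U_\alpha}$. By Proposition~\ref{P:cost} we may use that sampler to compute $\Lambda$. Under it, $r$ is a reversible chain with weights $e^{n\Phi_\alpha(r)+o(n)}$.

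Let $\bar\Lambda(r,r')$ be the minimum of $\Lambda(z,z')$ over profiles $z'$ with outgoing part $r'$, where $z$ has outgoing part $r$. This is the one-step cost of the autonomous chain, so it does not depend on the choice of $z$. Reversibility gives
\[
\bar\Lambda(r',r)-\bar\Lambda(r,r')=\Phi_\alpha(r')-\Phi_\alpha(r).
\]
A sequence from $z^1$ to $z^2$ projects to one from $r^1$ to $r^2$ of no greater cost. Conversely, a sequence from $r^1$ to $r^2$ lifts, step by step and at equal cost, to one starting at $z^1$. The lift ends in the basin of $z^2$, where $Q(\cdot,z^2)=0$. So $\Delta_+$ is the infimum of the $\bar\Lambda$-cost from $r^1$ to $r^2$, and similarly for $\Delta_-$. Reversing sequences gives the formula for $D$. It is analytic by Proposition~\ref{P:flow}.

At $\vartheta^0$, the function $\Phi_\alpha$ does not depend on $W$, and $r^b=(x_b,x_b)$ is a critical point with value $\ell_0(x_b)$. So $D=0$ there, and only the explicit dependence on $\vartheta$ contributes to the first derivative. Under $W^0$, each link is present independently, with a probability determined by the block of its tail. The density of $H_k$ therefore factors over vertices, which gives~\eqref{first}.
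\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:critical}]
\emph{Step 1: localization.} We show that for every $\eta>0$ there are $c(\eta)>0$ and a neighborhood of $\theta^*$ on which, for large $n$,
\begin{equation}\label{local}
\pi_n(\|X-x^*\|_\square>\eta)\le e^{-c(\eta)n^2}.
\end{equation}
Let $\|\theta-\theta^*\|_1\le\epsilon'$. By (a), the stationary process can be coupled between the two processes with revision probabilities $\sigma(\theta^*\cdot t_{ij})\pm\epsilon'$, started from the complete and the empty graph. Replacing links one at a time and using~\eqref{cut}, the average of $|t_{ij}(F_k,X)-x^{e_k}|$ is at most $C\|X-x\|_\square$.

By~\eqref{mart} and Gronwall's inequality, on a fixed time interval the two bounding processes follow the constant kernels that solve $\dot x=\phi_{\theta^*}(x)\pm\epsilon'-x$. This holds to any fixed precision in cut norm, with probability $1-e^{-cn^2}$. By (c), we can choose the time large, and then $\epsilon'$ small, so that both solutions end within $\eta/2$ of $x^*$. This proves~\eqref{local}.

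\emph{Step 2: tilting.} Fix $\lambda\in(0,1]$ with $C_1\lambda\le\min(c_1/2,\,c(\delta_0)/4)$. Let $\chi$ be a function on the integers with $0\le\chi\le c(\delta_0)n^2/4$. Suppose its increments $\xi_k=\chi(k+1)-\chi(k)$ satisfy $|\xi_k|\le\min(1,c_1\lambda/(4C_1))$ and $\xi_k-\xi_{k-1}=O(n^{-1})$. Let $\nu$ be the probability measure proportional to $\Gamma\pi_n$, where $\Gamma=e^{\chi+\lambda n^2V}$.

Stationarity gives $\nu(\mathcal L\Gamma/\Gamma)=0$. By~\eqref{local}, $\nu$ gives exponentially small mass to $\|X-x^*\|_\square>\delta_0$, and $\mathcal L\Gamma/\Gamma=O(n^2)$ everywhere. Proposition~\ref{P:lyap}(ii) therefore yields
\[
\tfrac14c_1\lambda\,\nu(V)\le\max_k\mathcal H(k/n^2,\xi_k)+o(1).
\]
The function $s\mapsto\log\pi_n(e^{\chi+sn^2V})$ is convex, with derivative $n^2\nu(V)$ at $\lambda$. Hence
\begin{equation}\label{tilt}
n^{-2}\log\frac{\pi_n(e^{\chi+\lambda n^2V})}{\pi_n(e^\chi)}\le\frac4{c_1}\max_k\mathcal H(k/n^2,\xi_k)+o(1).
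\end{equation}
For $\chi=0$ this says $\pi_n(e^{\lambda n^2V})\le e^{o(n^2)}$. In particular $V\to0$ in probability.

\emph{Step 3: rare edge counts.} Let $J(k)=-\log\pi_n(e(X)=k/n^2)$, and let $\EE_k$ denote expectation conditional on this event. We will apply~\eqref{tilt} with $\chi$ close to the unknown function $J$ itself. The stationary flows between levels $k$ and $k+1$ are equal, so
\begin{equation}\label{flux}
J(k+1)-J(k)=\log\frac{\EE_{k+1}R^-}{\EE_kR^+}.
\end{equation}
These increments are bounded when $k/n^2$ is near $x^*$.

Take $\delta_1$ small compared with $\lambda^2$, and put $\delta_2=\min(\delta_1,c(\delta_1)/2)$. Let $k_1,k_2$ be the smallest and largest $k$ with $J(k)\le\delta_2n^2$. For $\theta$ close enough to $\theta^*$ and all $k\in[k_1,k_2]$, \eqref{local} and~\eqref{flux} give
\[
|k/n^2-x^*|\le\delta_1,\qquad J(k)\le C\delta_1n^2,\qquad|\ell'(k/n^2)|\le C\delta_1 .
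\]
Put $\bar V=\max_{k_1\le k\le k_2}\EE_kV$. Jensen's inequality and the case $\chi=0$ give $\bar V\le C\delta_1/\lambda+o(1)$. By~\eqref{flux} and Proposition~\ref{P:lyap}(i),
\begin{equation}\label{slope}
J(k+1)-J(k)=-\ell'(k/n^2)+O(\bar V)+o(1),\qquad k_1\le k<k_2 .
\end{equation}

Let $\tilde J$ equal $J$ on $[k_1,k_2]$, extended by its end values on both sides. Then $\tilde J\le J$. Put $\chi(k)=n^{-1}\sum_{j=0}^{n-1}\tilde J(k+j)$. This satisfies the conditions of Step 2, and $\chi=\tilde J+O(n)$. So $\log\pi_n(e^\chi)=O(n)$. Restricting to the level that attains $\bar V$, and using Jensen's inequality, shows that the left side of~\eqref{tilt} is at least $\lambda\bar V-o(1)$.

The function $\mathcal H(\rho,\cdot)$ is convex and vanishes at $0$ and at $-\ell'(\rho)$. For $\rho$ near $x^*$ and bounded $\xi$, it satisfies $|\mathcal H|\le C|\xi||\xi+\ell'(\rho)|$. Each $\xi_k$ is an average of zeros and of increments~\eqref{slope} at levels within $n$ of $k$. Thus~\eqref{tilt} gives
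\[
\lambda\bar V\le C(\delta_1+\bar V)\bar V+o(1).
\]
Our choice of $\delta_1$ makes $C(\delta_1+\bar V)\le\lambda/2$. Hence $\bar V=o(1)$, and by~\eqref{slope} the function $n^{-2}J(k)+\ell(k/n^2)$ is constant on $[k_1,k_2]$ up to $o(1)$.

Finally, take $\eta$ small compared with $\delta_2$. Shrink the neighborhood so that~\eqref{local} holds for this $\eta$ and all maximizers of $\ell$ are within $\eta$ of $x^*$. The minimum of $J$ is $O(\log n)$, and is attained where $|k/n^2-x^*|\le\eta$. Since $J$ has bounded increments, that whole range lies in $[k_1,k_2]$. The constant is therefore $\max\ell$. Together with~\eqref{local} and $V\to0$, this proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:example}]
Write $s=\beta_1-q^{-1}(\beta_2)$. By~\eqref{first},
\[
D(\alpha)=s(x_2-x_1)+\gamma(x_2^2-x_1^2)(\alpha_1x_1+\alpha_2x_2)+O(s^2+\gamma^2).
\]
When $\gamma=0$, the function $D$ does not depend on $\alpha$, for any small $s$. Analyticity then gives
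\[
\partial_\alpha D=\gamma\big[(x_2^2-x_1^2)(x_2-x_1)+O(|s|+|\gamma|)\big],\qquad\partial_sD>0 .
\]

(i) For $\gamma>0$ the function $\Psi$ is strictly convex. Its maximizer is $0$ if $\Psi(1)<0$, and $1$ if $\Psi(1)>0$. In either case the limit in Theorem~\ref{T:general} has one block. The equation $\Psi(1)=0$ has the unique local solution
\[
s=-\tfrac12\gamma(x_1+x_2)^2+O(\gamma^2).
\]
The triple term gives two oriented patterns, each with two links and weight $\gamma$. So $\ell(x)=\beta_1x+\beta_2x^p+\frac23\gamma x^3+h(x)$. Its two local maxima are equal when
\[
s=-\tfrac23\gamma(x_1^2+x_1x_2+x_2^2)+O(\gamma^2).
\]
Subtracting proves (i).

(ii) For $\gamma<0$ the function $\Psi$ is strictly concave. Its maximizer is interior exactly when $D(0)>0>D(1)$, and is then the zero of $D$, which increases continuously with $s$. The two ends of this range are $s=|\gamma|(x_1+x_2)x_b+O(\gamma^2)$ for $b=1,2$.

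(iii) For $p=3$, the function $\ell$ is $\ell_0$ with $\beta_2$ replaced by $\beta_2+2\gamma/3$. At $(\beta_1^c,\beta_2^c-2\gamma/3)$ it is strictly concave, which gives assumption (c) of Theorem~\ref{T:critical}. Assumption (a) holds because $\beta_2^c=9/8$. The two-step path from sender to receiver gives (b). Theorem~\ref{T:critical} now identifies the curve near this point. The function $q^{-1}$ is analytic on $(\beta_2^c,\infty)$, by the implicit function theorem applied to $\ell_0(x_2)=\ell_0(x_1)$. At the value of $\beta_2$ fixed in (i), we have $q^{-1}(\beta_2+2\gamma/3)=\beta_1^M$, which differs from $\beta_1^R$ for small $\gamma>0$.
\end{proof}

\end{document}
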